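\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Stable and Finite-Budget Methods Need Linearly Many Scenarios for Exact Stationarity in Two-stage Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small subgradient of the true objective is a natural stopping criterion in stochastic programming. We ask how many scenarios are needed to produce a point at which the true subdifferential contains a vector of norm at most $\varepsilon$, when there are $n$ first-stage variables and the recourse functions are convex and $1$-Lipschitz. We prove that $\Omega(n/\varepsilon)$ scenarios are necessary, for $\varepsilon\le 1/8$, in two classes of methods. The first consists of all methods whose output law depends continuously on the sampled recourse functions. The second consists of all methods that access these functions through exact subdifferentials and exact solutions of convex master problems, with an arbitrarily large budget of calls that is fixed before the instance. The hard instances are two-stage linear programs with fixed recourse and random right-hand side, and their bit length is unrestricted. A randomly tilted sample average approximation lies in both classes, and we show that $O(n/\varepsilon+\sqrt n/\varepsilon^2)$ scenarios suffice for it in expectation. The optimal sample size in either class is therefore $\Theta(n/\varepsilon)$ when $\varepsilon\le1/16$ and $n\ge\varepsilon^{-2}$.
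\end{abstract}

\section{Introduction}
We study the two-stage stochastic program
\begin{equation}\label{SP}
\min_{x\in X\subseteq\R^n} f(x)=c(x)+\E_\omega[h(x,\omega)].
\end{equation}
The compact convex set $X$ and the convex cost $c$ are known. The distribution of $\omega$ is available through independent samples, and each recourse function $h(\cdot,\omega)$ is convex and $1$-Lipschitz. The main example is linear recourse,
\begin{equation}\label{LP}
h(x,\omega)=\min\{d^Ty:\ Dy=\xi(\omega)-Cx,\ y\ge0\}.
\end{equation}
We measure a point $x\in X$ by its \emph{residual}
\begin{equation}\label{res}
r(x)=\dist\big(0,\partial f(x)+\mathcal N_X(x)\big)=\sup_{y\in X,\ y\ne x}\frac{(f(x)-f(y))_+}{\|x-y\|},
\end{equation}
where $\mathcal N_X$ is the normal cone. The second expression is the standard formula for the slope of a convex function. The residual is taken at the output itself and for the true objective, which is what we mean by \emph{exact} stationarity.

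Zhang and Sen~\cite{ZS} aim at this criterion with their stochastic conjugate subgradient algorithm. Their final theorem bounds the least-norm projected subgradient of $f$ at termination, under a sample size condition in which $n$ does not appear. A dimension-free sample size is plausible for two reasons. A small optimality gap can be reached with such a sample~\cite{SSSS}. Also, at a point chosen independently of the sample, Hoeffding's inequality applied to one quotient in \eqref{res} certifies a small residual from $O(\varepsilon^{-2})$ scenarios.

We show that \emph{producing} such a point is much more expensive. Every stable method and every finite-budget method, as defined in \S\ref{methods}, needs $\Omega(n/\varepsilon)$ scenarios (Theorem~\ref{lower}). The second class allows any rule for directions, step sizes and sample reuse, together with exact solution of arbitrarily regularized or reweighted sample problems. The bound is attained up to a constant when $n\ge\varepsilon^{-2}$ (Corollary~\ref{tight}). It does not cover discontinuous methods that read the complete second-stage data, or whose number of calls grows with the bit length of the instance.

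The idea is as follows. Each coordinate of $x$ must solve a median problem. By a Ramsey argument, any number that the method can name within the range of the population lies immediately next to a sampled value. The instance detects which scenario supplied that value and makes it uninformative about all later coordinates. Each correct coordinate thus uses up one sampled scenario.

The paper is organized as follows. Related work is discussed in \S\ref{lit}. In \S\ref{methods} we define the two classes and give an algorithm that belongs to both. In \S\ref{family} we construct the hard linear programs. The lower and upper bounds are proved in \S\ref{conv}.

\section{Connections with the literature}\label{lit}
One route to a small residual is uniform convergence of sampled subdifferentials. This holds for enlarged subdifferentials~\cite{SX}, in the graphical sense~\cite{DD}, and under Vapnik--Chervonenkis conditions~\cite{Ruan}. Tian and Royset~\cite{TR} showed that it fails for general convex functions of two variables.

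The closest work is by Areces, Duchi and Sommers. In~\cite{ADS1} they study the criterion \eqref{res} without structural assumptions, exhibit nonstationary empirical minimizers, and construct a consistent method. In~\cite{ADS2} they use random linear tilts for the same purpose. The use of a tilt in Algorithm~\ref{alg} is their idea. We give a self-contained analysis of it in the form needed to match our lower bound. The lower bound is our main contribution. We know of no earlier one for this problem that is linear in $n$ and holds for a general class of methods.

For the optimality gap, empirical minimization can need linearly many samples~\cite{Feldman,CLY}. That obstacle disappears after adding a quadratic regularizer~\cite{SSSS}. No regularizer removes the obstacle found here.

Our construction borrows from two other areas. Identifying the sampled individuals and then excluding them is the strategy behind lower bounds for adaptive data analysis~\cite{HU,SU}, where $k$ adaptive mean queries require about $\sqrt k$ samples. The difficulty of locating an interior point without revealing the data is known from differential privacy~\cite{BNSV}, and Ramsey's theorem was used for this purpose in~\cite{ALMM}. We combine these ideas and embed the whole interaction in a single convex program. For the upper bound we use the change of variables from objective perturbation~\cite{CMS} and the link between total variation stability and generalization~\cite{BNSSSU}.

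\section{Stable and Finite-Budget Methods}\label{methods}
A method knows $X$ and $c$, draws independent scenarios $\omega_1,\dots,\omega_N$, may randomize, and returns $\hat x\in X$. Write $f_i=h(\cdot,\omega_i)$. We consider two classes.

\begin{itemize}
\item \emph{Stable methods.} The method sees the entire functions $f_1,\dots,f_N$ on $X$ and has unlimited computing power. We require only that the law of $\hat x$ be a continuous function of $(f_1,\dots,f_N)$. Here convex $1$-Lipschitz functions on $X$ carry the uniform norm, and laws carry the weak topology. No modulus of continuity is prescribed.

\item \emph{Finite-budget methods.} The method accesses the sample through at most $Q$ adaptively chosen calls. A call specifies a closed convex function $\psi$ that is finite somewhere on $X$, and a convex nondecreasing function $\rho:\R^N\to\R$ with $\rho(v+t\mathbf 1)=\rho(v)+t$ for all $t\in\R$. The answer is the least-norm solution $x$ of
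\begin{equation}\label{master}
\min_{x\in X}\ \rho\big(f_1(x),\dots,f_N(x)\big)+\psi(x),
\end{equation}
together with $f_i(x)$ and the whole set $\partial f_i(x)$ for every $i$. Between calls the method may perform any measurable computation. The budget $Q$ may be any finite function of $n$, $N$ and the accuracy, but it may not depend on the instance.
\end{itemize}

Taking $\psi$ to be the indicator of a point gives ordinary second-stage evaluations, and taking the indicator of a segment gives exact line search. Other choices give scenario subproblems of progressive hedging, and sample average approximations (SAA) with any convex regularizer and any fixed or worst-case scenario weights. So the second class contains stochastic subgradient, bundle, L-shaped and conjugate subgradient methods with a cap on their evaluations. It also contains procedures that generate exponentially many SAA solutions and select one by validation.

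Algorithm~\ref{alg} belongs to both classes.

\begin{algorithm}[h]
\caption{Randomly tilted SAA}\label{alg}
Choose $x_0\in X$. Set $\sigma=3N^{-1/2}n^{-1/4}$ and $\lambda=1/(3\sqrt N\operatorname{diam}X)$\;
Draw $\omega_1,\dots,\omega_N$ and an independent Gaussian vector $z$ with mean $0$ and covariance $\sigma^2I$\;
Return $\hat x=\argmin_{x\in X}\ c(x)+\frac1N\sum_{i=1}^Nf_i(x)+\frac\lambda2\|x-x_0\|^2-\langle z,x\rangle$\;
\end{algorithm}

\noindent Remark: (i) Algorithm~\ref{alg} makes one call, and it is stable because its objective is strongly convex. (ii) For $L$-Lipschitz recourse, replace $\varepsilon$ by $\varepsilon/L$ throughout. (iii) The rescaling $h(x,\omega)\mapsto s\,h(x/s,\omega)$ preserves residuals and Lipschitz constants. Our lower bound therefore holds on a cube of any size, including one of unit diameter.

\section{A Family of Two-stage Stochastic Linear Programs}\label{family}
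Let $X=[-1,1]^n$ and $c=0$, and put
\[
M=2n,\qquad m=3M+2,\qquad \beta=\frac1{2\sqrt n},\qquad \mu=\frac\beta4 .
\]
Fix $p\in(0,1]$. Scenario $0$ has probability $1-p$, and each of the scenarios $1,\dots,M$ has probability $p/M$. Fix an integer $R\ge m$ and negative powers of two $\delta_1,\dots,\delta_{n+1}$ such that
\begin{equation}\label{scales}
R\delta_1\le p/4,\qquad 40Rn\,\delta_{e+1}\le\delta_e^2\quad(1\le e\le n).
\end{equation}
Set $\gamma=\delta_{n+1}$ and $\theta_e=4Rn\,\delta_{e+1}/\delta_e^2\le 1/10$.

\paragraph{Nodes, marks and cells.}
Consider words over the alphabet $\{0,1,\dots,M+1\}$. For a word $u$, let $u_j$ be its $j$th letter and $u_{<j}$ its prefix of length $j-1$. A \emph{node of level $e$}, for $1\le e\le n$, is a word of length $e-1$. It governs the coordinate $x_e$. Each node $u$ carries integer \emph{marks}
\[
1\le Y^u_1<\dots<Y^u_m\le R,
\]
which will later be chosen at random. A node $u$ of level $e$ has the \emph{cells}
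\begin{gather*}
I(u,0)=[-2,\delta_eY^u_1],\qquad I(u,M+1)=[\delta_eY^u_m,2],\\
I(u,k)=[\delta_eY^u_{3k-1},\delta_eY^u_{3k+1}]\quad(1\le k\le M).
\end{gather*}
Distinct cells of $u$ are at distance at least $\delta_e$. The \emph{location} of scenario $k\in\{1,\dots,M\}$ at $u$ is
\[
a_k(u)=\begin{cases}\delta_eY^u_{3k}&\text{if the letter $k$ does not occur in $u$,}\\ 0&\text{otherwise.}\end{cases}
\]
Thus, once a coordinate falls in the cell of scenario $k$, all later locations of that scenario are $0$. A word $w$ of length $n$ determines the box $B_w=\prod_{e=1}^nI(w_{<e},w_e)$.

\paragraph{Recourse functions.}
Divide $[-2,2]$ into intervals of length $\gamma$. The chord of $t^2$ over such an interval $[a,b]$ is the affine function $t\mapsto t^2-(t-a)(t-b)$. Let $\phi$ be the maximum of all these chords. For a cell $I$, let $\phi_I$ be the maximum of the chords over the intervals contained in $I$, and let $d_I=\phi-\phi_I$. The functions $\phi$ and $\phi_I$ are convex and $4$-Lipschitz. Moreover $d_I=0$ on $I$, and for $t\in[-2,2]$,
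\begin{equation}\label{chords}
0\le\phi(t)-t^2\le\gamma^2,\qquad \dist(t,I)^2\le d_I(t)\le17 .
\end{equation}
For $1\le k\le M$ and a node $u$ of level $e$, define
\begin{align}
g_k^u(x)&=\mu\sum_{j=1}^n\phi(x_j)+\beta\sum_{j\le e}|x_j-a_k(u_{<j})|+\beta\sum_{j>e}|x_j|,\label{g}\\
h_k^e(x)&=\max_{u\text{ of level }e}\Big\{g_k^u(x)-\mu\sum_{j<e}\theta_j\,d_{I(u_{<j},u_j)}(x_j)\Big\}.\label{h}
\end{align}
For scenario $0$ put $g_0^u(x)=h_0^e(x)=\mu\sum_j\phi(x_j)$. The instance is $h(\cdot,k)=h_k^n$. The truncations $h_k^e$ with $e<n$ are used only in the analysis.

\begin{lemma}\label{local}
For every scenario $k$:
\begin{enumerate}
\item[(a)] each $h^e_k$ is convex, polyhedral and $1$-Lipschitz;
\item[(b)] $h^n_k=g_k^{w_{<n}}$ on $B_w$, for every word $w$ of length $n$;
\item[(c)] $\sup_X|h_k^{e+1}-h_k^e|\le18\,\theta_e$ for $e<n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $k=0$ is immediate, so let $k\ge1$.

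(a) The function $\phi-\theta_jd_I=(1-\theta_j)\phi+\theta_j\phi_I$ is convex, polyhedral and $4$-Lipschitz. Hence each term of the maximum in \eqref{h} is convex and polyhedral, with Lipschitz constant at most $(4\mu+\beta)\sqrt n=1$.

(b) Let $x\in B_w$ and $u=w_{<n}$. The term indexed by $u$ equals $g_k^u(x)$. Let $u'$ be another node of level $n$, and let $e$ be the first position at which it differs from $u$. The functions $g_k^u$ and $g_k^{u'}$ use the same locations in coordinates $1,\dots,e$. Therefore
\[
g_k^{u'}(x)-g_k^u(x)\le\beta Rn\,\delta_{e+1}=\mu\theta_e\delta_e^2 .
\]
The coordinate $x_e$ is at distance at least $\delta_e$ from $I(u'_{<e},u'_e)$. By \eqref{chords}, the sum subtracted in the term for $u'$ is at least $\mu\theta_e\delta_e^2$. So this term is at most $g_k^u(x)$.

(c) Each term of $h_k^{e+1}$ differs from the term of its parent node in $h_k^e$ by at most $\beta R\delta_{e+1}+17\mu\theta_e\le18\,\theta_e$.
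\end{proof}

Let $v_1,\dots,v_J$ list the slopes of the affine pieces of all the functions $h_k^n$. On $[-2,2]^n$ we have
\[
h_k^n(x)=\min\{y_0:\ y_0-y_l=\xi_l(k)+\langle v_l,x\rangle,\ y_l\ge0\ \ (1\le l\le J)\},
\]
where $\xi_l(k)$ is taken sufficiently negative for slopes that scenario $k$ does not use. After splitting $y_0$ into two nonnegative variables, this has the form \eqref{LP}. The recourse is fixed and complete, and only the right-hand side is random.

For $S\subseteq\{1,\dots,M\}$, call a word \emph{$S$-admissible} if all its letters lie in $S\cup\{0,M+1\}$ and no letter of $S$ occurs twice.

\begin{lemma}\label{large}
Let $|S|\le n/2$, and let $w$ be an $S$-admissible word of length $n$. Then $r(x)>p/8$ for every $x\in X\cap\operatorname{int}B_w$.
\end{lemma}
\begin{proof}
By Lemma~\ref{local}(b), near $x$ the objective is separable, with $e$th summand
\[
\mu\phi(x_e)+\frac{p\beta}M\sum_{k=1}^M|x_e-a_k(w_{<e})| .
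\]
Let $s\in\partial f(x)+\mathcal N_X(x)$.

If $w_e=M+1$, then $x_e$ is positive and exceeds every location. Hence $s_e\ge p\beta$.

If $w_e=0$, then $x_e<\delta_eY_1^{w_{<e}}\le p/4$. At most $|S|\le M/4$ locations are $0$, and all the others exceed $x_e$. Every subgradient of $\phi$ at $x_e$ is at most $2\delta_eY_1^{w_{<e}}\le p/2$, and the normal cone contributes a nonpositive amount. Hence
\[
s_e\le \frac{\mu p}2-\frac{p\beta}2=-\frac38\,p\beta .
\]
At least $n-|S|\ge n/2$ letters of $w$ equal $0$ or $M+1$. Thus $\|s\|\ge\frac38p\beta\sqrt{n/2}>p/8$.
\end{proof}

\section{Convergence Properties}\label{conv}
We work under two assumptions. The instances of \S\ref{family} satisfy both.
\begin{itemize}
\item A1: The set $X$ is compact and convex with positive diameter, and $c$ is convex and Lipschitz on $\R^n$.
\item A2: Each $h(\cdot,\omega)$ is convex and $1$-Lipschitz on $\R^n$, and each $h(x,\cdot)$ is integrable.
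\end{itemize}

\subsection{Sample Complexity Analysis}

\begin{theorem}\label{lower}
Let $X=[-1,1]^n$, $c=0$, $0<\varepsilon\le1/8$ and $\eta>0$. Consider a stable method or a finite-budget method that uses
\[
N\le\frac n{64\,\varepsilon}
\]
scenarios. There is a two-stage linear program satisfying A1 and A2, with fixed recourse and a random right-hand side taking at most $2n+1$ values, on which
\[
\PP\big(r(\hat x)\le\varepsilon\big)\le\min\{1/4,\ e^{-n/6}\}+\eta .
\]
\end{theorem}

The proof needs two lemmas. The first supplies marks for which no block of consecutive entries can be located from the remaining entries.

\begin{lemma}\label{hide}
For every $m$ and $\zeta>0$ there are an integer $R$ and a random sequence of integers $1\le Y_1<\dots<Y_m\le R$ with the following property. For all $1\le s\le t\le m$ and every real function $z$ of $(Y_j)_{j\notin[s,t]}$,
\[
\PP(Y_s-1\le z\le Y_t+1)\le\zeta .
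\]
\end{lemma}
\begin{proof}
Consider a zero-sum game. The hider chooses an $m$-element subset $Y$ of $\{3,6,\dots,R\}$, where $3$ divides $R$. The guesser chooses an index interval $[s,t]$ and a function $z$, and wins if $Y_s-1\le z\le Y_t+1$. By rounding we may take the values of $z$ in $\{0,\dots,R+1\}$, so the game is finite. By the minimax theorem it suffices to find $R$ such that every mixed strategy of the guesser wins with probability at most $\zeta$ against some $Y$.

Let $K=\lceil2m^2/\zeta\rceil$ and fix a mixed strategy. Let $q_{s,t}(Y)$ be the probability that it chooses $[s,t]$ and wins against $Y$. Color $Y$ by the array $(\lfloor Kq_{s,t}(Y)\rfloor)_{s\le t}$. There are at most $(K+1)^{m^2}$ colors. By Ramsey's theorem, if $R$ is large in terms of $m$ and $K$ alone, there is a set $H$ of size $Km$ whose $m$-element subsets all have the same color.

Fix $[s,t]$. Choose $K$ such subsets of $H$ that agree at the indices outside $[s,t]$, and whose blocks $(Y_s,\dots,Y_t)$ lie one after another. The guesser sees the same input for all of them, and their winning intervals are disjoint. So one of them has $q_{s,t}\le1/K$. Since the colors agree, $q_{s,t}(Y)<2/K$ for every $m$-element subset $Y$ of $H$. Summing over $[s,t]$ bounds the winning probability against such a $Y$ by $2m^2/K\le\zeta$.
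\end{proof}

By conditioning, Lemma~\ref{hide} also applies when $z$ uses additional randomness independent of $Y$.

The second lemma shows that deeper levels barely move the solution of a master problem. Given a sample and a call $(\rho,\psi)$, define
\[
F^u(x)=\rho\big(g^u_{\omega_1}(x),\dots,g^u_{\omega_N}(x)\big)+\psi(x).
\]

\begin{lemma}\label{move}
Let $u$ be a node of level $e$, and let $u'$ be a node that has $u$ as a prefix, possibly $u'=u$. Every minimizer of $F^{u'}$ on $X$ is within distance $\delta_e$ of every minimizer of $F^u$ on $X$.
\end{lemma}
\begin{proof}
Monotonicity and the translation property make $\rho$ $1$-Lipschitz for the maximum norm. Hence $|F^u-F^{u'}|\le\beta Rn\,\delta_{e+1}$ wherever $\psi$ is finite. The translation property also lets us move the common term $\mu\sum_j\phi(x_j)$ outside $\rho$, and what remains of $F^u$ is convex. Let $\tilde F$ be obtained from $F^u$ by replacing this common term with $\mu\|x\|^2$. By \eqref{chords}, both $F^u$ and $F^{u'}$ differ from $\tilde F$ on $X\cap\operatorname{dom}\psi$ by at most
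\[
\Delta=\beta Rn\,\delta_{e+1}+\mu n\gamma^2\le5\mu Rn\,\delta_{e+1}.
\]
Let $\tilde x$ minimize $\tilde F$ on $X$. A minimizer $x$ of either function satisfies
\[
\mu\|x-\tilde x\|^2\le\tilde F(x)-\tilde F(\tilde x)\le2\Delta .
\]
Two such points are therefore at distance at most $\sqrt{8\Delta/\mu}$, which is at most $\delta_e$ by \eqref{scales}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
For a finite-budget method, we may assume that exactly $Q$ calls are made and that in the last one $\psi$ is the indicator of $\{\hat x\}$. For a stable method put $Q=1$. Let
\[
p=8\varepsilon,\qquad \zeta=\frac{\eta}{2nmQ\,(M+2)^{nQ}} .
\]
Take $R$ from Lemma~\ref{hide}. Give each node an independent copy of the random marks of that lemma, independently of the sample. The scales $\delta_e$ will be deterministic and will satisfy \eqref{scales}.

Let $S$ be the set of nonzero scenarios in the sample. We claim that, conditionally on any sample,
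\begin{equation}\label{claim}
\PP\big(\hat x\in\operatorname{int}B_w\text{ for some $S$-admissible word $w$}\big)\ge1-\eta .
\end{equation}
The probability is over the marks and the randomness of the method.

The claim implies the theorem. Indeed, $|S|$ is at most a binomial variable with mean $Np\le n/8$. The Markov and Chernoff inequalities give
\[
\PP(|S|>n/2)\le\min\{1/4,(e/4)^{n/2}\}\le\min\{1/4,e^{-n/6}\}.
\]
Lemma~\ref{large} then gives the stated bound on average over the marks. Hence the bound holds for some fixed choice of marks.

To prove \eqref{claim}, fix the sample. At a node $u$, call the mark $Y^u_{3k}$ \emph{visible} if $k\in S$ and $k$ does not occur in $u$. Call all other marks \emph{hidden}. By \eqref{g}, the functions $g^u_{\omega_i}$ depend only on visible marks. A \emph{run} of $u$ is a maximal interval $[s,t]$ of indices of hidden marks. Each node has at most $m$ runs.

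A number $z\in[-1,1]$ is \emph{clear} at a node $u$ of level $e$ if
\[
z/\delta_e\notin[Y^u_s-1,Y^u_t+1]\quad\text{for every run $[s,t]$ of $u$.}
\]
The first and last marks are hidden, and consecutive runs are separated by a single visible index $3k$. This gives the following fact.
\begin{quote}
$(\ast)$ If $z$ is clear at $u$, then $[z-\delta_e,z+\delta_e]\subset\operatorname{int}I(u,k)$ for a letter $k$ that is $0$, or $M+1$, or an element of $S$ not occurring in $u$.
\end{quote}

\noindent\emph{Case 1: finite-budget methods.} Take any scales satisfying \eqref{scales}, and condition on the random seed of the method.

Given a word $w$ of length $n$, define the \emph{simulated answer} to a call as follows. For $e=1,\dots,n$, let $z^e$ be the least-norm minimizer of $F^{w_{<e}}$ on $X$. Return $z^n$, with the values and subdifferentials at $z^n$ of the functions $g_{\omega_i}^{w_{<n}}$. Note that $z^e$ does not depend on the letters $w_e,\dots,w_n$.

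Fix a list of $Q$ words, and run the method on the corresponding simulated answers. If it is undefined on these answers, let it continue with an arbitrary fixed call. All the points $z^e$ in this run are functions of visible marks. For each call and each $e$, condition on the marks at all nodes other than $w_{<e}$, and apply Lemma~\ref{hide} to each run of that node. This shows that the coordinate $z^e_e$ fails to be clear at $w_{<e}$ with probability at most $m\zeta$.

There are $(M+2)^{nQ}$ lists. By a union bound, with probability at least $1-\eta$ all these coordinates are clear, for every list, every call and every level. Assume that this event occurs.

Now select one list letter by letter, always taking $w_e$ to be the index of the cell of $w_{<e}$ that contains $z^e_e$. By $(\ast)$ this is possible, and every word in the list is $S$-admissible. We check that for this list the simulated answers are the true ones.

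Consider one call, with word $w$, and let $A$ be the compact set of minimizers of $F^{w_{<n}}$ on $X$. By Lemma~\ref{move}, every point of $A$ is within $\delta_e$ of $z^e$ for each $e$. By $(\ast)$, $A\subset\operatorname{int}B_w$. By Lemma~\ref{local}(b), the true objective \eqref{master} equals $F^{w_{<n}}$ on $B_w$. So the points of $A$ are local, hence global, solutions of \eqref{master}, and no other solution lies in $B_w$. The solution set of \eqref{master} is convex, so it equals $A$. The least-norm solutions therefore agree. The values and subdifferentials agree as well, again by Lemma~\ref{local}(b).

By induction over the calls, the simulated run is the true run. In the last call $A=\{\hat x\}$, which proves \eqref{claim}.

\medskip
\noindent\emph{Case 2: stable methods.} For all marks and all scales satisfying \eqref{scales}, the functions $h_k^e$ are convex, $1$-Lipschitz, and bounded on $X$ by a constant depending only on $n$. The set of functions on $X$ with these three properties is compact in the uniform norm. On $N$-tuples from this set the output law is therefore uniformly continuous for the Wasserstein distance $W_1$, which metrizes weak convergence on $X$.

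Let $\nu_e$ be the output law on the input $(h^e_{\omega_1},\dots,h^e_{\omega_N})$. Choose the scales in the order $\delta_1,\delta_2,\dots$. Given $\delta_e$, we have $\theta_e\to0$ as $\delta_{e+1}\to0$. By Lemma~\ref{local}(c), we can choose $\delta_{e+1}$ so small that \eqref{scales} holds and, for $e<n$,
\[
W_1(\nu_e,\nu_{e+1})\le\frac{\eta\,\delta_e}{2n^2}
\]
for every sample, all marks and all later scales.

Given the marks, glue optimal couplings to obtain random points $z^e\sim\nu_e$, $e=1,\dots,n$. We may identify $z^n$ with $\hat x$. By Markov's inequality, with probability at least $1-\eta/2$ we have $\|z^{e+1}-z^e\|\le\delta_e/n$ for all $e<n$. In that case
\begin{equation}\label{close}
\|\hat x-z^e\|\le\delta_e\qquad(1\le e\le n).
\end{equation}

Formula \eqref{h} for $h^e_k$ uses only cells of levels less than $e$. So $\nu_e$ depends on the marks of level $e$ only through the visible ones. Apply Lemma~\ref{hide} to the marginal law of $z^e$. At any given node of level $e$, the coordinate $z_e^e$ fails to be clear with probability at most $m\zeta$. Hence, with probability at least $1-nm(M+2)^n\zeta=1-\eta/2$, each $z^e_e$ is clear at every node of level $e$.

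When both events occur, define $w_e$ recursively as the index of the cell of $w_{<e}$ that contains $z_e^e$. By $(\ast)$ and \eqref{close}, the word $w$ is $S$-admissible and $\hat x\in\operatorname{int}B_w$. This proves \eqref{claim}.
\end{proof}

\subsection{Convergence Rate of the Tilted SAA}

\begin{theorem}\label{upper}
Under A1 and A2, the output of Algorithm~\ref{alg} satisfies
\[
\E\,r(\hat x)\le\frac{4n}N+\frac{6\,n^{1/4}}{\sqrt N}.
\]
\end{theorem}

Fix the sample. Let $\pi$ be the law of $\hat x$ over the tilt $z$. Let $\pi_i$ be the corresponding law when the term $f_i/N$ is deleted from the objective.

\begin{lemma}\label{tv}
For every sample, $\displaystyle\frac1N\sum_{i=1}^N\TV(\pi,\pi_i)\le\frac nN+\frac2{N\sigma}$.
\end{lemma}
\begin{proof}
Put $\tau=1/(N\sigma)$. We may assume $\tau\le1$.

Suppose first that the untilted objective is $G=\Psi+\frac1N\sum_if_i$ on all of $\R^n$, where $\Psi$ and the $f_i$ are smooth and $\Psi$ is strongly convex. Let $G_i=G-f_i/N$, and let $\varphi$ be the density of $z$. The maps $\nabla G$ and $\nabla G_i$ are diffeomorphisms of $\R^n$, so the two laws have densities
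\[
\pi=\varphi(\nabla G)\det\nabla^2G,\qquad \pi_i=\varphi(\nabla G_i)\det\nabla^2G_i .
\]
Let $q_i=\varphi(\nabla G)\det\nabla^2G_i$. Then $q_i\le\pi$, and
\[
\TV(\pi,\pi_i)=\int(\pi-\pi_i)_+\le\int(\pi-q_i)+\int(q_i-\pi_i)_+ .
\]
For $0\preceq B\preceq I$ we have $\det(I-B)\ge1-\tr B$. Hence
\[
\sum_i(\pi-q_i)\le\pi\,\tr\Big((\nabla^2G)^{-1}\frac1N\sum_i\nabla^2f_i\Big)\le n\,\pi .
\]
So the first integrals sum to at most $n$.

For the second integral, the change of variables for the function $G_i+\sigma f_i$ gives
\[
\int\varphi(\nabla G_i+\sigma\nabla f_i)\det\nabla^2G_i\le\int\varphi(\nabla G_i+\sigma\nabla f_i)\det\nabla^2(G_i+\sigma f_i)=1 .
\]
Let $V=-\langle\nabla G_i,\nabla f_i\rangle/\sigma$. The integrand on the left is $\pi_i\exp(V-\|\nabla f_i\|^2/2)$, so $\int\pi_ie^V\le\sqrt e$. Similarly $q_i\le\pi_ie^{\tau V}$. Since $(e^{\tau V}-1)_+\le\tau e^V$ for $0\le\tau\le1$, we obtain $\int(q_i-\pi_i)_+\le\sqrt e\,\tau\le2\tau$. This proves the smooth case.

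In general, replace the constraint by the penalty $\kappa^{-1/2}\dist(x,X)$. Convolve this penalty, $c$ and each $f_i$ with a smooth probability density supported in the ball of radius $\kappa$. For fixed $z$ the penalty is exact once $\kappa$ is small, and the convolution changes the objective uniformly by $O(\sqrt\kappa)$. By strong convexity the minimizers converge as $\kappa\to0$, with or without the term $f_i/N$. Their laws thus converge weakly to $\pi$ and $\pi_i$. Total variation distance is lower semicontinuous under weak convergence, so the bound passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Fix $\alpha>0$ and a dense sequence in $X$, and write $\bar h=\E h(\cdot,\omega)$. If $r(x)>0$, let $y=y(x)$ be the first point of the sequence with $y\neq x$ and $f(x)-f(y)\ge(r(x)-\alpha)\|x-y\|$. It exists by \eqref{res}. Put
\[
T(x,\omega)=\frac{\bar h(x)-\bar h(y)-h(x,\omega)+h(y,\omega)}{\|x-y\|}.
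\]
If $r(x)=0$, put $T(x,\omega)=0$. The function $T$ is measurable, $|T|\le2$, and $\E_\omega T(x,\omega)=0$ for every fixed $x$.

The quadratic term in Algorithm~\ref{alg} is $(\lambda\operatorname{diam}X)$-Lipschitz on $X$. Comparing the objective of the algorithm at $\hat x$ and at $y(\hat x)$ gives
\[
r(\hat x)\le\alpha+\|z\|+\lambda\operatorname{diam}X+\frac1N\sum_{i=1}^NT(\hat x,\omega_i).
\]
This also holds when $r(\hat x)=0$. The law $\pi_i$ does not depend on $\omega_i$, so $\E\int T(x,\omega_i)\,\pi_i(dx)=0$. Therefore $\E\,T(\hat x,\omega_i)\le4\,\E\TV(\pi,\pi_i)$. Applying Lemma~\ref{tv} and letting $\alpha\to0$, we get
\[
\E\,r(\hat x)\le\sigma\sqrt n+\lambda\operatorname{diam}X+\frac{4n}N+\frac8{N\sigma}.
\]
The choices of $\sigma$ and $\lambda$ give the theorem.
\end{proof}

\subsection{Optimal Sample Size and Stopping Rules}

\begin{corollary}\label{tight}
Let $X=[-1,1]^n$, $c=0$, $0<\varepsilon\le1/16$ and $n\ge\varepsilon^{-2}$. In either class of \S\ref{methods}, let $N^*$ be the least sample size with which some method achieves $\E\,r(\hat x)\le\varepsilon$ on every instance satisfying A2. Then
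\[
\frac n{128\,\varepsilon}<N^*\le\Big\lceil\frac{45\,n}\varepsilon\Big\rceil .
\]
\end{corollary}
\begin{proof}
If $N\le n/(128\varepsilon)$, then Theorem~\ref{lower} with accuracy $2\varepsilon$ and $\eta=1/8$ gives an instance with $\E\,r(\hat x)\ge\frac58\cdot2\varepsilon>\varepsilon$. If $N\ge45n/\varepsilon$, then Theorem~\ref{upper} and $n^{-1/4}\le\sqrt\varepsilon$ give $\E\,r(\hat x)\le(4/45+6/\sqrt{45})\,\varepsilon<\varepsilon$.
\end{proof}

Sequential algorithms such as that of~\cite{ZS} enlarge the sample as they run and stop at a random time. The lower bound applies whenever the expected work has a bound independent of the instance.

\begin{corollary}\label{stop}
Let $X=[-1,1]^n$, $c=0$ and $0<\varepsilon\le1/8$. Suppose a method draws scenarios sequentially and accesses those drawn so far through the calls \eqref{master}. Suppose that, on every instance satisfying A2, it makes at most $\bar Q<\infty$ calls and draws at most $\bar N$ scenarios in expectation, and $\PP(r(\hat x)\le\varepsilon)\ge3/4$. Then $\bar N>n/(256\,\varepsilon)$.
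\end{corollary}
\begin{proof}
Halt the method with an arbitrary output if it tries to exceed $8\bar Q$ calls or $4\bar N$ scenarios. This gives a finite-budget method. By Markov's inequality it succeeds with probability at least $3/4-1/8-1/4=3/8$. Theorem~\ref{lower} with $\eta=1/16$ forces $4\bar N>n/(64\varepsilon)$.
\end{proof}

\section{Conclusion}
For stable methods and for finite-budget methods, a small subgradient of the true objective costs $\Omega(n/\varepsilon)$ scenarios, already for linear recourse with a random right-hand side. This order is attained when $n\ge\varepsilon^{-2}$. Within these classes, no choice of direction, step size, regularizer or validation rule gives a sample size sublinear in $n$, although a small optimality gap needs no dependence on $n$ at all.

The results have two limits. First, our bounds do not match when $n$ is much smaller than $\varepsilon^{-2}$. Second, the hard instances depend on the budget or on the modulus of continuity of the method, and their data involve Ramsey numbers. Theorem~\ref{lower} therefore rules out guarantees stated only in terms of dimension, accuracy, diameter and Lipschitz constant. It is not a lower bound for arbitrary measurable estimators, or for programs of bounded bit length.

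\end{document}
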